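# Sparse investors and large spanning menus with second-order stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite long-only markets with returns in $[0,1]$ in which every risk averter has an exactly optimal portfolio of at most $q$ assets. We ask how many assets a single menu needs in order to serve all investors up to an expected utility loss $\varepsilon$. The sparse spanning theory of Arvanitis, Scaillet and Topaloglou (2024) gives the answer $q$. For each fixed $q\ge2$, we construct markets that need at least order $\varepsilon^{-(5q-8)/4}$ assets. We show that order $\varepsilon^{-2(q-1)}$ assets always suffice, however large the market. If portfolio returns have bounded densities and the investors to be served have concavity bounded away from zero, order $\varepsilon^{-(5q-5)/4}$ assets suffice. Our construction meets both restrictions, so in that setting the worst-case exponent is determined to within $3/4$. The upper bounds rest on a Helly-type property of such markets: expected utility targets are jointly attainable as soon as any $q$ of them are.

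**Keywords and phrases:** Stochastic dominance, spanning, sparsity, lower bounds, Helly's theorem.

**JEL Classification:** C61, D81, G11.

## 1. Introduction

Since Evans and Archer (1968), a modest number of stocks has been credited with most of the gains from diversification. Once preferences differ, that statement has two readings. Each investor may need only a few assets, or a few assets may be enough for all investors together. The first reading concerns a household. The second concerns a plan sponsor who must offer one menu to everybody.

Second-order stochastic dominance (SSD) spanning (Arvanitis et al. (2019)) formalizes the second reading. A menu spans the market if no risk averter gains from access to the other assets. Arvanitis, Scaillet and Topaloglou (2024), henceforth AST, look for spanning menus of size $q$. Their Lemma 3 interchanges the choice of the menu and the choice of the investor. The resulting criterion can be computed one utility at a time, and they report that it reaches zero at 45 stocks of the S&P 500.

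After the interchange, the criterion measures the first reading. The two readings differ, and the lemma fails with three assets (Section 3). This leaves three questions. Does a zero criterion say anything about common menus in an arbitrarily large market? If so, how large must a menu be to limit the loss to $\varepsilon$? Does a small positive value of the criterion give a similar guarantee?

Our first contribution is a lower bound on any repair of the interchange. For every $q\ge2$, we build markets where the criterion vanishes at $q$, and yet a menu with loss $\varepsilon$ needs at least order $\varepsilon^{-(5q-8)/4}$ assets. The optimal portfolios in these markets lie in a set of dimension $q-1$. By comparison, a convex surface of that dimension in $\mathbb R^q$ can be approximated with order $\varepsilon^{-(q-1)/2}$ vertices (Dudley (1974), Bronshtein and Ivanov (1975)). That rate also holds for regret-minimizing menus with $q$ linear criteria (Agarwal et al. (2017)). For large $q$, our exponent is about two and a half times larger.

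Our second contribution is to show how much a zero criterion does guarantee. For bounded returns, order $\varepsilon^{-2(q-1)}$ assets suffice. With bounded densities, order $\varepsilon^{-3(q-1)/2}$ suffice. If, in addition, the menu has to serve only investors with concavity bounded away from zero, order $\varepsilon^{-5(q-1)/4}$ suffice. The lower bound holds under all these restrictions, so the coefficient $5/4$ in the last bound is optimal.

To our knowledge, no bound was available that is both polynomial in $1/\varepsilon$ and free of the size of the market. Covering the utility class with the entropy estimate of Bronshtein (1976) gives $q\exp(O(\varepsilon^{-1/2}))$ assets. General bounds for approximate Pareto sets (Papadimitriou and Yannakakis (2000)) are exponential in the number of criteria, which here grows as $\varepsilon$ falls.

The upper bounds come from a structural result: if every investor needs at most $q$ assets, at most $q-1$ of the risk-averse terms added to a strictly concave utility are needed to support its optimum. The closest earlier result that we know is due to Eppstein and Löffler (2013), who bound the number of vertices of polyhedra whose bounded faces have low dimension. Their bound depends on the number of facets, which is uncontrolled here.

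Our proofs borrow a localization argument for the Monge–Ampère equation (Caffarelli (1990)), the link between small bases and Helly theorems (Amenta (1994)), and the parametrization of monotone maps by Minty (1962). The lower bound uses the first-order description of efficient portfolios in Dybvig and Ross (1982) and Post (2003).

Section 2 sets up the framework. Section 3 separates the two notions of sparsity and states the structural result. Section 4 gives the bounds, Section 5 describes the construction, and Section 6 concludes. The proofs are gathered in the Appendix.

## 2. Background: Second-Order Stochastic Dominance

**Assumption 1.** The market consists of finitely many assets, with returns $X^{(1)},\dots,X^{(p)}$ taking values in $[0,1]$.

Any bounded market takes this form after an affine change of units. None of our constants depends on $p$.

Let $\Lambda$ be the unit simplex and $X_\lambda:=\sum_i\lambda_iX^{(i)}$. A *menu* is a nonempty set $S$ of assets, and $\Lambda_S$ is the set of portfolios supported on it. The lower partial moment and its differential are
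$$L(z,\lambda):=\mathbb E(z-X_\lambda)_+,\qquad D(z,\kappa,\lambda):=L(z,\kappa)-L(z,\lambda).$$

**Definition 1.** $\kappa$ SSD dominates $\lambda$ if $D(z,\kappa,\lambda)\le0$ for all $z\in[0,1]$. A menu $S$ spans the market if each $\lambda\in\Lambda$ is dominated by some $\kappa\in\Lambda_S$.

Following Russell and Seo (1989), write $r_z(x):=\min(0,x-z)$. Let $\mathcal U$ consist of the mixtures $u=\int r_z\,d\nu(z)$, where $\nu$ is a nonnegative measure on $[0,1]$ of mass at most one. Up to additive constants, these are all the nondecreasing, concave, 1-Lipschitz utilities on $[0,1]$.

For $\theta\in[0,1]$, let $\mathcal U_\theta$ be the subclass where $\nu$ is at least $\theta$ times Lebesgue measure. This says that $-u''\ge\theta$, with kinks allowed. We have $\mathcal U_0=\mathcal U$. Each normalized exponential utility, and each normalized strictly concave power utility of $1+x$, belongs to $\mathcal U_\theta$ for some $\theta>0$.

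The loss of a portfolio and the loss of a menu are
$$R_u(\kappa):=\max_{\lambda\in\Lambda}\mathbb Eu(X_\lambda)-\mathbb Eu(X_\kappa),\qquad \Delta_\theta(S):=\sup_{u\in\mathcal U_\theta}\min_{\kappa\in\Lambda_S}R_u(\kappa).$$
Since $D$ is convex in $\kappa$, the minimax theorem of Sion (1958) gives $\Delta_0(S)=\sup_{\Lambda}\inf_{\Lambda_S}\sup_zD$. This is the spanning measure in Lemma 1 of AST. It vanishes exactly when $S$ spans.

## 3. Individual Sparsity and Sparse SSD Spanning

Sparse spanning in the sense of AST means that $\min_{|S|\le q}\Delta_0(S)=0$. Interchanging the first two operators leads to a different quantity.

**Definition 2.** The individual diversification loss is
$$M_q:=\sup_{u\in\mathcal U}\ \min_{|S|\le q}\ \min_{\kappa\in\Lambda_S}R_u(\kappa).$$

Thus $M_q=0$ if and only if every risk averter has an optimal portfolio of at most $q$ assets. This is the expected utility form of the criterion in Section 5 of AST. The right-hand side of their Lemma 3 restricts the supremum to single ramps $r_z$, so it lies between $0$ and $M_q$. That lemma would therefore turn $M_q=0$ into sparse spanning.

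**Example 1.** Take two equally likely states and three assets with returns $(0,1)$, $(0.3,0.6)$ and $(0.4,0.4)$. A package with weights $1/4$ and $3/4$ on the first and third assets returns $(0.3,0.55)$. Any investor can swap this package for the second asset, at no loss, until one of its two components is exhausted. Hence $M_2=0$.

A dominating portfolio cannot have a lower mean or a lower worst outcome. Only the first asset attains the highest mean, and only the third attains the highest worst outcome. A mixture of these two with worst outcome at least $0.3$ has mean at most $0.425<0.45$, so it cannot dominate the second asset. No pair of assets spans.

The condition $M_q=0$ nevertheless restricts the market strongly.

**Theorem 1.** *Suppose that Assumption 1 holds and $M_q=0$. Let $v$ be increasing, strictly concave and Lipschitz on $[0,1]$, and let $u_1,\dots,u_n\in\mathcal U$. If $\lambda$ is optimal for $v+\sum_iw_iu_i$ with $w\in\mathbb R^n_+$, then it is optimal for $v+\sum_i\sigma_iu_i$, for some $\sigma\in\mathbb R^n_+$ with at most $q-1$ nonzero entries and $\sum_i\sigma_i\le\sum_iw_i$.*

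When the $u_i$ are ramps, a bound on the number of assets held becomes a bound on the number of kinks that matter. The theorem has a counterpart for investment mandates.

**Proposition 1.** *Under the premises of Theorem 1, consider the constraints $\mathbb Eu_i(X_\lambda)\ge c_i$, $i=1,\dots,n$.*

*(a) If some portfolio satisfies them all strictly, the return that maximizes $\mathbb Ev$ subject to them is that of a portfolio of at most $q$ assets. It is also the unique optimal return under some subfamily of at most $q-1$ constraints.*

*(b) If every subfamily of at most $q$ constraints is feasible, the whole family is feasible.*

Helly's theorem on $\Lambda$ would give (b) only with $p$ in place of $q$.

## 4. Size of Spanning Menus: Guarantees and Lower Bounds

Let $n_\theta(\varepsilon):=\min\{|S|:\Delta_\theta(S)\le\varepsilon\}$. It is nonincreasing in $\theta$, and $n_0$ refers to all risk averters. Two of our guarantees use a regularity condition.

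**Assumption 2.** Every portfolio return $X_\lambda$ has a density bounded by $B$.

**Theorem 2.** *Suppose that Assumption 1 holds and $M_q=0$. Let $0<\varepsilon\le1$.*

*(a) We have $n_0(\varepsilon)\le q\,(4/\varepsilon)^{2(q-1)}$.*

*(b) Under Assumption 2, $n_0(\varepsilon)\le q\,(6\sqrt B)^{q-1}\,\varepsilon^{-3(q-1)/2}$.*

*(c) Under Assumption 2, for $0<\theta\le1$,*
$$n_\theta(\varepsilon)\le q\left(11B^{3/4}\sqrt{q/\theta}\right)^{q-1}\varepsilon^{-5(q-1)/4}.$$

For $q=1$, part (a) shows that one asset spans, since there are finitely many assets and $\varepsilon$ is arbitrary. This is the only value of $q$ for which a zero criterion bounds the size of an exactly spanning menu.

**Theorem 3.** *For each $q\ge2$ there are $c_q,\varepsilon_q>0$ with the following property. For every $0<\varepsilon\le\varepsilon_q$, some market satisfies Assumptions 1 and 2 with $B=2$, has $M_q=0$, and has*
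$$n_0(\varepsilon)\ \ge\ n_{1/2}(\varepsilon)\ \ge\ c_q\,\varepsilon^{-(5q-8)/4}.$$

For fixed $q\ge2$ and $B\ge2$, the two theorems locate the worst-case exponent of $1/\varepsilon$ as follows.

| Markets with $M_q=0$ | Investors served | At least | At most |
|---|---|---|---|
| Assumption 1 | $\mathcal U$ | $(5q-8)/4$ | $2(q-1)$ |
| Assumptions 1 and 2 | $\mathcal U$ | $(5q-8)/4$ | $3(q-1)/2$ |
| Assumptions 1 and 2 | $\mathcal U_\theta$, $0<\theta\le1/2$ | $(5q-8)/4$ | $(5q-5)/4$ |

At $q=45$, the exponent in the last row lies between $54.25$ and $55$. That row also shows that $q-1$ is optimal in Theorem 1. With $q-2$ in its place, the proof of Theorem 2(c) would give the exponent $(5q-10)/4$, contradicting Theorem 3.

Our last result shows that the criterion must vanish exactly.

**Proposition 2.** *Fix $A>0$. For all sufficiently small $\varepsilon$ and every $\delta>0$, some market satisfies Assumptions 1 and 2 with $B=2$, has $M_1\le\delta$, and has $n_{1/2}(\varepsilon)\ge\varepsilon^{-A}$.*

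Hence a positive upper bound on $M_q$, however small, cannot by itself deliver a polynomial guarantee that is uniform in the size of the market.

## 5. Construction of the Market

Let $\omega$ be uniform on $[0,1]$. Each asset has the form
$$X^{(i)}=\omega+\gamma f_i'(\omega),\tag{1}$$
where the *profile* $f_i$ vanishes near $0$ and $1$. Relative to $\omega$, such an asset adds $\gamma f_i(s)$ to the expected payoff accumulated over the worst fraction $s$ of states.

Put $k:=q-1$, $\rho:=1/(20k)$ and $\eta:=1/(640k^2)$. Fix the following smooth functions, with values in $[0,1]$ and depending only on $k$.

- The function $\chi$ is supported in a closed subinterval of $(0,1)$ of length $\eta$.
- The functions $\zeta_1,\dots,\zeta_k,\xi_1,\dots,\xi_{k-1}$ have disjoint supports contained in $\{\chi=1\}$. Each equals one on an interval of length $\ell>0$, called its plateau. The plateau of $\xi_j$ is $[s_j,s_j+\ell]$.

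Let $m\ge1/\ell$ be an integer. Define a convex $C^1$ function $\phi$ by $\phi(0)=\phi'(0)=0$ and
$$\phi''(x)=m^2\,\mathbb 1\{\operatorname{dist}(x,m^{-1}\mathbb Z)\le m^{-3}\}.$$
On $[-2,2]$ we have $|\phi'|\le4$ and $|\phi|\le8$. For $j<k$ and $t\in[-1,1]$, set
$$b_j(t,s):=t\,\big(\zeta_j(s)-\zeta_k(s)\big)-\xi_j(s)\,\phi\Big(t-\frac{s-s_j}{\ell m}\Big).$$

Cut the plateau of each $\zeta_j$ into $m^2$ equal cells. Let $\beta_{j,i}$ be a rescaled copy of a fixed smooth bump, with values in $[0,1]$, supported in the interior of cell $i$ and equal to one at its center. For a *tag* $\tau\in\{1,\dots,m^2\}^k$, set
$$h_\tau:=\sum_{j=1}^k\beta_{j,\tau_j}-(1-\rho)\chi.$$

Let $\mathcal T:=m^{-3}\mathbb Z\cap[-1,1]$ and $\mathcal T_0:=\mathcal T\cap[-\frac12,\frac12]$. The market has *plain* and *tagged* assets, with profiles
$$f_t:=\sum_{j<k}b_j(t_j,\cdot)\quad(t\in\mathcal T^{k-1}),\qquad f_{t,\tau}:=f_t+m^{-4}h_\tau\quad(t\in\mathcal T_0^{k-1}).$$
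For $k=1$ there is one plain asset, with profile zero. Since $|\mathcal T_0|\ge m^3$, there are at least $m^{3(k-1)+2k}=m^{5q-8}$ tagged assets.

The factor $m^3$ comes from $\phi$. Its graph has only order $m$ rounded corners on $[-2,2]$, but varying $s$ moves a corner to any point of $\mathcal T$. The factor $m^2$ comes from the tags. The linear terms in $b_j$ ensure that a buyer of tagged assets cares about all $k$ plateaus. She therefore wants only one tag, and all $m^{2k}$ tags together add a single asset to her portfolio.

## 6. Concluding Remarks

In a bounded market, an exactly zero value of the criterion $M_q$ does not establish sparse spanning. It does establish approximate spanning by a menu of polynomial size, and the worst-case degree grows linearly in $q$. With bounded densities and concavity bounded away from zero, that degree is $5q/4+O(1)$.

We have not determined the exact exponent. A gap of $3/4$ remains in that setting, and for the full class of risk averters the leading coefficient is still open. Our bounds concern worst cases and the exact criterion over all of $\mathcal U$. They do not decide whether a given menu spans the equity data of AST. That question calls for evaluating $\Delta_0(S)$ with the menu held fixed across utilities.

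## Appendix: Proofs

Let $C_q$ denote the set of returns of portfolios with at most $q$ assets. Under Assumption 1 it is a finite union of polytopes in $L^1$, each of dimension at most $q-1$.

**Proof of Theorem 1.** We (i) identify the gradient of the value function, (ii) select an extreme weight vector, and (iii) show that the gradient fills an open set near it.

For (i), put $U_w:=v+\sum_iw_iu_i$ for $w\in\mathbb R^n_+$. By strict concavity, its optimal return $Y_w$ is almost surely unique. A positive affine transformation of $U_w$ lies in $\mathcal U$, so $M_q=0$ gives $Y_w\in C_q$.

The value $V(w):=\mathbb EU_w(Y_w)$ is a maximum of affine functions of $w$, indexed continuously by the compact set of portfolio returns, and the maximizer is unique. By Danskin's (1967) theorem, $V$ is differentiable on the relative interior of each face of the orthant, with partial derivatives $\mathbb Eu_i(Y_w)$ along that face.

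For (ii), let $W\subset\mathbb R^n_+$ be the set of weights for which $\lambda$ is optimal. It is nonempty, closed and convex. The minimizers of the sum of coordinates form a nonempty compact face of $W$. Let $\sigma$ be an extreme point of that face, and hence of $W$. It satisfies the required bound on its sum. Let $J$ be its support, which we may assume nonempty. It remains to show that $|J|\le q-1$.

For (iii), work in $\mathbb R^J$. Take a closed ball $O$ centered at $\sigma$ inside the open orthant. On $O$, the continuous function
$$H(w):=V(w)-\mathbb EU_w(X_\lambda)$$
is nonnegative and vanishes exactly on $W$. Since $\sigma$ is extreme, it lies outside the compact convex hull of $W\cap\partial O$. Some vector $e$ therefore satisfies $e\cdot(w-\sigma)<0$ on $W\cap\partial O$.

On the compact set $\{w\in\partial O:e\cdot(w-\sigma)\ge0\}$, the function $H$ is bounded away from zero. Hence, for $b=te$ with $t>0$ small,
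$$H(w)-b\cdot(w-\sigma)>0\qquad\text{for all }w\in\partial O.$$
By compactness, this persists for all $b$ in an open neighborhood of $te$. The left side vanishes at $\sigma$, so it attains its minimum over $O$ at an interior point, where $\nabla H=b$.

Since $\nabla V-\nabla H$ is constant, $\nabla V(O)$ contains a nonempty open subset of $\mathbb R^J$. By (i), $\nabla V(O)$ lies in the image of $C_q$ under the Lipschitz map $Y\mapsto(\mathbb Eu_i(Y))_{i\in J}$. That image is Lebesgue null if $|J|\ge q$. ∎

**Proof of Proposition 1.** For (a), let $\lambda$ solve the constrained problem. Slater's condition provides multipliers $w\ge0$, supported on the binding constraints, such that $\lambda$ is optimal for $v+\sum_iw_iu_i$. Step (i) above gives $X_\lambda\in C_q$.

Apply Theorem 1 to the binding $u_i$ only. We obtain $\sigma$ supported on a set $I$ of at most $q-1$ binding constraints. If $\kappa$ satisfies the constraints in $I$, then
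$$\mathbb Ev(X_\kappa)\le\mathbb Ev(X_\kappa)+\sum_{i\in I}\sigma_i\big(\mathbb Eu_i(X_\kappa)-c_i\big)\le\mathbb Ev(X_\lambda).$$
Uniqueness follows from strict concavity.

For (b), suppose that $J$ is a minimal infeasible subfamily, so that $|J|>q$. Lower all the $c_i$ slightly. By compactness $J$ stays infeasible, while each $J\setminus\{j\}$ becomes strictly feasible. Let $Y_j$ be the optimal return under $J\setminus\{j\}$, and choose $j$ with $\mathbb Ev(Y_j)$ smallest.

Part (a) gives a set $I\subset J\setminus\{j\}$ of size at most $q-1$ under which $Y_j$ is uniquely optimal. Pick $l\in J\setminus(I\cup\{j\})$. The return $Y_l$ satisfies $I$ and has $\mathbb Ev(Y_l)\ge\mathbb Ev(Y_j)$, so $Y_l=Y_j$. This return satisfies all of $J$, a contradiction. ∎

**Proof of Theorem 2.** Throughout, $v(x):=x-x^2/2$ and $z_i:=i/N$.

For (a) and (b), fix $h>0$ and consider the constraints
$$L(z_i,\kappa)\le jh,\qquad 1\le i\le N,\quad 1\le j\le1/h+1.$$
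Given $\lambda$, impose those that $\lambda$ satisfies strictly, and let $\kappa$ maximize $\mathbb Ev$ subject to them. Then $D(z_i,\kappa,\lambda)\le h$ for $i=0,\dots,N$.

By Proposition 1(a), $X_\kappa$ lies in $C_q$ and is determined by at most $q-1$ constraints from the list. As $\lambda$ varies, at most $(N(1/h+1)+1)^{q-1}$ returns arise. Let $S$ collect at most $q$ assets generating each of them.

For (a), take $N=\lceil3/(2\varepsilon)\rceil$ and $h=1/N$. The function $D(\cdot,\kappa,\lambda)$ is 1-Lipschitz, since its derivative is a difference of distribution functions. Hence $D\le3/(2N)\le\varepsilon$ everywhere, and $\Delta_0(S)\le\varepsilon$. The size bound follows from $N(N+1)+1\le(N+1)^2\le(4/\varepsilon)^2$.

For (b), take $N=\lceil\frac12\sqrt{B/\varepsilon}\rceil$ and $h=\varepsilon/2$. Since $B\ge1$, we have $N\le\frac32\sqrt{B/\varepsilon}$. Let $\bar L$ be the linear interpolant of $L$ on the grid. For every portfolio, $0\le\partial_z^2L\le B$, so
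$$0\le\bar L-L\le B/(8N^2)\le\varepsilon/2.\tag{2}$$
Thus $L(z,\kappa)\le\bar L(z,\kappa)\le\bar L(z,\lambda)+h\le L(z,\lambda)+\varepsilon$. The size bound follows from $N(2/\varepsilon+1)+1\le6\sqrt B\varepsilon^{-3/2}$.

For (c), we (i) move the kinks of a given utility to the grid, (ii) bound its loss by the loss of a utility from a small family, and (iii) cover that family. Keep $N$ as in (b), and put $a:=\theta/(2N)$.

For (i), let $u=\int r_z\,d\nu\in\mathcal U_\theta$. Let $w_i$ be the $\nu$-integral of the piecewise linear function that equals one at $z_i$ and zero at the other grid points. Then $w_i\ge a$ and $\sum_iw_i\le1$. Set
$$U:=\frac\varepsilon2v+\sum_{i=1}^Nw_ir_{z_i}.$$
By (2) and $0\le v\le1/2$, the difference $\mathbb Eu(X_\lambda)-\mathbb EU(X_\lambda)$ lies in $[-\varepsilon/4,\varepsilon/2]$ for every $\lambda$. Therefore
$$R_u\le R_U+3\varepsilon/4.\tag{3}$$

For (ii), define the family
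$$F_\sigma:=\frac\varepsilon2v+\sum_{i=1}^N(a+\sigma_i)r_{z_i},\qquad\sigma\in\mathbb R^N_+,$$
which does not depend on $u$. The function
$$\hat v:=F_0-aU=(1-a)\frac\varepsilon2v+a\sum_i(1-w_i)r_{z_i}$$
is increasing, strictly concave and Lipschitz, and
$$(1-a)U=\hat v+\sum_i(w_i-a)r_{z_i}.$$
Let $\lambda$ be optimal for $U$. Theorem 1, applied with $\hat v$, shows that $\lambda$ is also optimal for $\hat v+\sum_i\sigma_ir_{z_i}=F_\sigma-aU$, for some $\sigma\in[0,1]^N$ with at most $q-1$ nonzero entries. Losses add when two utilities share an optimum, so
$$R_{F_\sigma}=R_{F_\sigma-aU}+aR_U\ \ge\ aR_U.\tag{4}$$

For (iii), fix $I\subset\{1,\dots,N\}$ of size $d=\min(q-1,N)$. There are at most $N^{q-1}$ such sets. For $\sigma\in[0,1]^I$, let $\kappa_\sigma$ be an optimal portfolio for $F_\sigma$ with at most $q$ assets. Put
$$G(\sigma):=\big(\mathbb Er_{z_i}(X_{\kappa_\sigma})\big)_{i\in I}\in[-1,0]^I.$$
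For any two such vectors,
$$R_{F_\sigma}(\kappa_{\sigma'})+R_{F_{\sigma'}}(\kappa_\sigma)=(\sigma-\sigma')\cdot\big(G(\sigma)-G(\sigma')\big)\le\tfrac14\big|\sigma+G(\sigma)-\sigma'-G(\sigma')\big|^2.$$

Cut $[-1,1]^I$ into $P^d$ equal cubes, where $P:=\lceil\sqrt{4q/(a\varepsilon)}\rceil$. For each cube that contains a point $\sigma'+G(\sigma')$, keep one corresponding $\kappa_{\sigma'}$. Every $\sigma$ then has a retained portfolio with $R_{F_\sigma}\le d/P^2\le a\varepsilon/4$. By (3) and (4), the assets of all retained portfolios form a menu with $\Delta_\theta\le\varepsilon$. Its size is at most $q(NP)^{q-1}$, and
$$NP\le2\sqrt{8q/(\theta\varepsilon)}\,N^{3/2}\le11B^{3/4}\sqrt{q/\theta}\,\varepsilon^{-5/4}.\qquad∎$$

**Proof of Theorem 3.** For the market of Section 5, we (i) check the assumptions, (ii) show that an investor uses at most one tag, (iii) deduce that $M_q=0$, and (iv) show that each tagged asset is indispensable. We write $\mu(f)$ for $\int f\,d\mu$.

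For (i), the argument of $\phi$ in $b_j$ lies in $[-2,2]$, and its derivative in $s$ is $-1/(\ell m)$. Since $\phi''\le m^2$, the second derivative of $b_j$ in $s$ is bounded by a constant depending only on $k$. The same holds for $m^{-4}h_\tau$, because the cells have width $\ell m^{-2}$.

We can thus choose $\gamma>0$, depending only on $k$, so that $\gamma|f_i''|\le1/2$ almost everywhere for all profiles. By (1), each portfolio return is $Q(\omega)$ for a Lipschitz bijection $Q$ of $[0,1]$ with $1/2\le Q'\le3/2$. Assumptions 1 and 2 hold with $B=2$.

For (ii), let $u$ be smooth with $u''<0$ on $[0,1]$, and let $Y=Q(\omega)$ be its optimal return. By the first-order conditions, every asset held maximizes $\mathbb E[u'(Y)X^{(i)}]$ over $i$. Integrating by parts, it maximizes $\mu(f_i)$, where $\mu$ has the positive density $-u''(Q(s))Q'(s)$. Rescale $\mu$ so that $\mu(\chi)=1$, and put
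$$g_j(t):=\mu\big(b_j(t,\cdot)\big),\qquad y_j:=\mu(\zeta_j).$$

Suppose that a tagged asset $(t,\tau)$ is a maximizer. Comparison with the plain asset $t$ gives $\mu(h_\tau)\ge0$, that is, $\sum_j\mu(\beta_{j,\tau_j})\ge1-\rho$. We have $\beta_{j,\tau_j}\le\zeta_j$ and $\sum_j\zeta_j+\sum_j\xi_j\le\chi$. It follows that
$$\sum_jy_j\ge1-\rho,\qquad\mu(\beta_{j,\tau_j})\ge y_j-\rho,\qquad\mu(\xi_j)\le\rho,\qquad\mu(h_\tau)\le\rho.$$
In particular, $|g_j'-(y_j-y_k)|\le4\rho$ on $[-1,1]$.

If $|y_j-y_k|>6\rho$, moving $t_j\in[-\frac12,\frac12]$ to the appropriate endpoint $\pm1$ would raise $g_j$ by more than $\rho$. The resulting plain asset would beat $(t,\tau)$. Hence $|y_j-y_k|\le6\rho$ for all $j$, and
$$y_j\ge(1-\rho)/k-12\rho\ge7\rho.$$
Consequently $\mu(\beta_{j,\tau_j})>y_j/2$. Since $\sum_i\beta_{j,i}\le\zeta_j$, at most one cell on each plateau has this property. All tagged maximizers therefore share the same tag.

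For (iii), each $g_j$ is strictly concave. Indeed, $\mu$ has a positive density, and the argument of $\phi$ runs through a full period of $\phi''$ as $s$ crosses the plateau of $\xi_j$. The set $T_j$ of maximizers of $g_j$ on $\mathcal T$ thus has at most two points. The set of its maximizers on $\mathcal T_0$ is either a single point or equal to $T_j$.

Let $E$ be the span of the functions $b_j(t,\cdot)-b_j(t',\cdot)$, for $j<k$ and $t,t'\in T_j$. Its dimension is at most $k-1$. The profiles of the plain maximizers lie in one translate of $E$. By (ii), those of the tagged maximizers also lie in one translate of $E$. Together they have affine dimension at most $k$, and Carathéodory's theorem gives $Y\in C_{k+1}=C_q$.

Every $u\in\mathcal U$ is a uniform limit of smooth utilities with negative second derivative: take its Bernstein polynomials and add vanishing multiples of $x-x^2/2$. Since $C_q$ is compact, $M_q=0$.

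For (iv), fix a tagged asset $(t,\tau)$. Let $c_j$ be the center of cell $\tau_j$ on the plateau of $\zeta_j$. For $j<k$, choose $x_j$ on the plateau of $\xi_j$ with $t_j-(x_j-s_j)/(\ell m)\in m^{-1}\mathbb Z$. Now define
$$\mu:=\tfrac34\,\mathrm{Leb}+\eta\sum_{j<k}\delta_{x_j}+\sum_{j\le k}w_j\delta_{c_j},$$
and define $g_j$ from this measure as before. Take $w_k=1/(8k)$, and choose $w_j$ for $j<k$ so that $g_j'(t_j)=0$.

The last sum in $\mu$ contributes $w_j-w_k$ to $g_j'(t_j)$. The other terms contribute at most $3\eta+4\eta$ in absolute value. Hence $1/(16k)\le w_j\le3/(16k)$, and $\mu$ is a nonnegative measure of mass at most one.

The atom at $x_j$ gives $g_j''\le-\eta m^2$ within distance $m^{-3}$ of $t_j$. By concavity,
$$g_j(t_j)-g_j(t')\ge\tfrac12\eta m^{-4}\qquad\text{for }t'\in\mathcal T\setminus\{t_j\}.$$
Moreover, for $\tau'\ne\tau$,
$$\mu(h_\tau)\ge\frac{\rho}{16}-k\eta\ge\eta,\qquad\mu(h_\tau)-\mu(h_{\tau'})\ge\frac1{16k}-\eta\ge\eta.$$
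So every other asset $i$ satisfies
$$\mu(f_{t,\tau})-\mu(f_i)\ge\tfrac12\eta m^{-4}.\tag{5}$$

Write the return of $(t,\tau)$ as $Y=Q(\omega)$, and set $u:=\int r_{Q(s)}\,d\mu(s)$. Since $Q'\le3/2$, the image of $\mu$ under $Q$ is at least half of Lebesgue measure. Thus $u\in\mathcal U_{1/2}$.

For any portfolio $\kappa$,
$$r_{Q(s)}(X_\kappa)\le\big(X_\kappa-Q(s)\big)\mathbb 1\{\omega\le s\},$$
with equality when $X_\kappa=Y$. By (1),
$$\mathbb E\big[(Y-X_\kappa)\mathbb 1\{\omega\le s\}\big]=\gamma\Big(f_{t,\tau}(s)-\sum_i\kappa_if_i(s)\Big).$$
Integrating against $\mu$ and using (5), we obtain
$$R_u(\kappa)\ge\mathbb Eu(Y)-\mathbb Eu(X_\kappa)\ge\tfrac12\gamma\eta m^{-4}\,(1-\kappa_{t,\tau}).\tag{6}$$

Finally, let $m$ be the largest integer with $\gamma\eta m^{-4}/4>\varepsilon$. For small $\varepsilon$, it exceeds $1/\ell$ and is of order $\varepsilon^{-1/4}$. By (6), any menu with $\Delta_{1/2}\le\varepsilon$ contains every tagged asset. There are at least $m^{5q-8}\ge c_q\varepsilon^{-(5q-8)/4}$ of them. ∎

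**Proof of Proposition 2.** Choose $q$ with $(5q-8)/4>A$, and take the market and the value of $m$ just constructed. List the portfolios in a finite $\delta$-net of $\Lambda$, for the $\ell_1$ norm, as additional assets. The set of attainable returns is unchanged, so Assumptions 1 and 2 still hold. Since utilities are 1-Lipschitz, $M_1\le\delta$.

Suppose that a menu in the enlarged market has $\Delta_{1/2}\le\varepsilon$. Express its members and their portfolios in terms of the original assets. By (6), for each tagged asset, some portfolio on the menu puts weight greater than $1/2$ on it. Some member of the menu must then do so too. No member can do this for two tagged assets. The menu therefore has at least $m^{5q-8}$ members, which exceeds $\varepsilon^{-A}$ for small $\varepsilon$. ∎
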